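# Sharp limits on efficient recall from Gaussian superposition memories, assuming the hardness of learning with errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear recurrent network with orthogonal weights and a random codebook stores a symbol sequence as a superposition of high-dimensional vectors. Existing theory predicts the accuracy of particular readouts. We bound *every* polynomial-time readout, for Gaussian codebooks and at least inverse-polynomial noise, assuming that learning with errors (LWE) is hard. This assumption follows from the worst-case quantum hardness of lattice problems.

Consider $N$ neurons, $M$ symbols from an alphabet of size $D$, and a forgetting time constant $\tau$, with $M$ and $D$ polynomial in $N$. With independent keys, efficient readouts retrieve at most $M/\tau+O(\ln N)$ nats per neuron. If also $D$ is fixed, $\tau\propto N$, and $M$ is a sufficiently large multiple of $N\ln N$, we determine the best efficient recall curve to any prescribed accuracy. Approximate message passing attains it. For the recurrent network itself, with sufficiently large alphabets, long sequences and mixing weights, there is a sharp threshold at $\tau=N/\ln D$. Below it, and at low noise, the whole sequence can be recalled efficiently. Above it, no efficient algorithm can tell the state from Gaussian noise. These limits hold even at noise levels where exhaustive search recovers every symbol.

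# 1 Introduction

Vector symbolic architectures (VSAs) represent a data structure by binding its items to random keys and adding the results (Plate, 2003; Kanerva, 2009). Frady, Kleyko and Sommer (2018) showed how orthogonal recurrent networks implement this scheme for sequences. They treated the crosstalk between items as Gaussian noise and derived the accuracy of winner-take-all readout, with and without forgetting. Crosstalk, however, is a known function of the stored symbols, and a readout can try to cancel it. Doing so has raised the measured capacity from about 0.5 to 1.2 and then 1.4 bits per neuron (Hersche et al., 2021; Kleyko et al., 2023). With unlimited computation, only the precision of the neurons sets a limit. The question for the field is therefore how much an *efficient* readout can retrieve.

The same question arises for sparse regression with an isotropic Gaussian design, where efficient algorithms need more measurements than exhaustive search (Gamarnik and Zadik, 2022). Evidence that this gap is real comes mainly from restricted classes of algorithms (Celentano et al., 2020; Bandeira et al., 2022). Gupte et al. (2024) derived hardness from lattice problems for ill-conditioned designs, and for essentially isotropic designs when the signal is not identifiable. In a memory, the case of interest is the identifiable one.

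Here we treat that case by a reduction from LWE (Regev, 2009). Gaussian keys cannot be efficiently distinguished from keys that lie close to a hidden lattice, and a sum of lattice vectors carries a limited amount of information. For memories with forgetting, this limit matches what cancellation and message passing achieve. We thereby obtain sharp computational thresholds and an optimal recall curve from a worst-case assumption.

# 2 Results

## 2.1 Storing and recalling sequences

**Network model:**
We use the linear reset memory of Frady et al. (2018),

$$\mathbf x(m)=\lambda\mathbf W\mathbf x(m-1)+\mathbf\Phi\mathbf a(m)+\boldsymbol\eta(m),\qquad \mathbf x(0)=0. \tag{1}$$

The codebook $\mathbf\Phi\in\mathbb R^{N\times D}$ has independent $\mathcal N(0,1)$ entries. The matrix $\mathbf W$ is orthogonal and does not depend on $\mathbf\Phi$. The inputs are independent uniform one-hot vectors, and the noise is white and Gaussian. We write $\lambda=e^{-1/\tau}$ with $1\le\tau\le\infty$. If $a_K$ is the symbol entered $K$ steps before the end, the final state is

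$$\mathbf x=\sum_{K=0}^{M-1}\lambda^K\mathbf\Phi^{(K)}_{a_K}+\sigma\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(0,\mathbf I), \tag{2}$$

where $\sigma^2$ is the accumulated noise variance.

**Types of keys:**
The network (1) has *recurrent keys*, $\mathbf\Phi^{(K)}=\mathbf W^K\mathbf\Phi$. We also study *independent keys*, where the $\mathbf\Phi^{(K)}$ are independent standard Gaussian matrices. This is the idealization behind the usual crosstalk analysis. It describes (1) exactly if the input weights are redrawn at every step. A readout receives $\mathbf x$, all keys and all model parameters.

**Efficient readouts:**
Throughout, $N,M\to\infty$ and $D\ge2$. We fix a size parameter $n\ge NMD$ with $\ln n\le N^{1/4}$. The main case is $n=\mathrm{poly}(N)$. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(n)$. Real inputs are rounded to $\mathrm{poly}(n)$ bits. As is customary, we describe reductions in real arithmetic, since each step can be implemented with exponentially small error.

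**Hardness assumption:**
An LWE sample with secret $\mathbf s\in\mathbb Z_q^\ell$ is a pair $(\mathbf c,\ \mathbf c^\top\mathbf s/q+e \bmod 1)$, with $\mathbf c$ uniform in $\mathbb Z_q^\ell$ and $e\sim\mathcal N(0,\alpha^2)$.

> **Assumption (LWE).** Let $\ell=\lceil\sqrt N\rceil$, $\alpha=n^{-c}$ for any constant $c\ge5$, and $q=\lceil2\sqrt\ell/\alpha\rceil$. Every efficient algorithm has advantage $n^{-\omega(1)}$ in distinguishing LWE samples with a uniform secret from uniform samples.

For $n=\mathrm{poly}(N)$ this is the standard assumption. It holds unless polynomial-size quantum circuits can approximate the length of the shortest vector of *every* lattice within a polynomial factor (Regev, 2009; Peikert et al., 2017). For $\ln n$ up to a small power of $N$, it is the usual subexponential form of the assumption.

**What the state contains:**
With enough precision, nothing is lost in the superposition.

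**Proposition 1.** *For independent keys let $w=\lambda^M$. For recurrent keys with $\lambda<1$ and $M^2=o(D)$, let $w=\lambda^M(1-\lambda)$. If $\sigma\le wD^{-M/N}/14$, exhaustive least-squares search recovers the whole sequence with probability $1-o(1)$.*

## 2.2 The information available to efficient readouts

A *probabilistic readout* uses $\mathbf x$, the keys and random coins to define a distribution $Q$ on sequences. It is efficient if $Q$ can be efficiently evaluated at any given sequence. Its *retrieved information* is $E\ln(D^MQ(a))$, where $a$ is the stored sequence.

This includes the information measure of Frady et al. (2018). If a readout guesses symbol $K$ correctly with probability $p_K$, put mass $p_K$ on the guess, spread the rest evenly, and take the product over $K$. The retrieved information is then their $I_{total}$, in nats.

Define

$$B:=\frac M\tau+\frac12\ln(M\ln n). \tag{3}$$

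**Theorem 1.** *Assume LWE. With independent keys and $\sigma\ge\lambda^M/\mathrm{poly}(n)$, every efficient probabilistic readout retrieves at most $N(B+3)$ nats, for all large $N$.*

The bound does not depend on $\sigma$. Reducing the noise adds information to the state, but it does not raise this ceiling. Setting $\lambda=1$ gives a statement about ordinary sparse regression.

**Corollary 1.** *Assume LWE, with $M=k$ and $D\to\infty$. Let $\mathbf X$ be an $N\times P$ standard Gaussian matrix with $P=kD$, and let $\boldsymbol\beta$ be a uniform binary vector with $k$ ones. Suppose an efficient algorithm receives $\mathbf X$ and $\mathbf X\boldsymbol\beta+\sigma\boldsymbol\xi$, with $\sigma\ge1/\mathrm{poly}(n)$. If it outputs $k$ indices of which an expected fraction $1-o(1)$ is correct, then*

$$N\ge(2-o(1))\,\frac{k\ln(P/k)}{\ln(k\ln n)}.$$

In contrast, $N=k$ measurements identify $\boldsymbol\beta$ at $\sigma=1/(14D)$, by Proposition 1. When $k$ is a large fixed power of $\ln P$, the subexponential assumption makes the familiar sample size $O(k\ln P)$ optimal up to a factor $O(\ln\ln P)$.

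## 2.3 The optimal recall curve

Let $\mathbf e_a$ be a uniform one-hot vector in $\mathbb R^D$, and consider the observation

$$\sqrt u\,\mathbf e_a+\mathbf g,\qquad \mathbf g\sim\mathcal N(0,\mathbf I). \tag{4}$$

Its mutual information $I(u)$ increases strictly from $0$ to $\ln D$. The best guess of $a$ has accuracy $p_{corr}(\sqrt u)$, where

$$p_{corr}(s)=\Pr\Big(s+g_1>\max_{d\ge2}g_d\Big).$$

Suppose $N/\tau\to t\in(0,\infty)$. At lookback $K=y\tau$, Frady et al. (2018) predict the accuracy $p_{corr}(\sqrt{2t}\,e^{-y})$ for winner-take-all readout. For $t<\ln D$, define instead

$$p^*(y):=p_{corr}\big(\sqrt{u^*}\,e^{-y}\big),\qquad\text{where } I(u^*)=t. \tag{5}$$

For $t\ge\ln D$, set $p^*(y):=1$.

**Theorem 2.** *Consider independent keys with $D$ fixed, $N/\tau\to t$, $n=\mathrm{poly}(N)$ and $1/\mathrm{poly}(N)\le\sigma\le1$. Fix $0\le y_1<y_2$ and $\epsilon\in(0,1)$. Measure accuracy by the expected fraction of correct symbols in the window $y_1\tau\le K<y_2\tau$, and let $\bar p$ be the mean of $p^*$ on $[y_1,y_2]$. There is a constant $C=C(D,t,y_1,y_2,\epsilon)$ such that, for $M\ge CN\ln N$ and large $N$:*

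*(a) Approximate message passing has accuracy at least $\bar p-\epsilon$.*

*(b) Assuming LWE, every efficient readout has accuracy at most $\bar p+\epsilon$.*

For $M=\Theta(N\ln N)$, Proposition 1 applies at an inverse-polynomial noise level. Exhaustive search then recalls the whole sequence, while the best efficient readout follows (5).

## 2.4 A sharp threshold for the recurrent network

**Theorem 3.** *Consider recurrent keys. Fix $\epsilon\in(0,1)$ and suppose $D\ge M^{200/\epsilon^2}$.*

*(a) Suppose $\tau\le(1-\epsilon)N/\ln D$, $\sigma\le\lambda^M$, and $\operatorname{tr}\mathbf W^h\le N/2$ for $1\le h\le\tau$. Then repeated winner-take-all readout and subtraction recovers the whole sequence with probability $1-o(1)$.*

*(b) Assume LWE. Let $\mathbf W$ be any orthogonal matrix, let $\sigma\ge\lambda^M/\mathrm{poly}(n)$, and suppose*

$$M\ln D\ge(1+\epsilon)NB. \tag{6}$$

*Then every efficient algorithm, given $\mathbf W$ and $\mathbf\Phi$, has advantage $o(1)$ in distinguishing $\mathbf x$ from an independent sample of $\mathcal N\big(0,(\sigma^2+\sum_{K<M}\lambda^{2K})\mathbf I\big)$. For any $K=K(N)$, it outputs $a_K$ with probability $o(1)$.*

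For example, let $\mathbf W$ be the cyclic shift, and take $M=N$, $D=\lceil N^{200/\epsilon^2}\rceil$ and $\sigma=D^{-4}$. Put

$$\tau_c=N/\ln D.$$

Throughout the range $\tau_c/2\le\tau\le N^2$, the state determines the sequence, by Proposition 1. Within this range, efficient recall is complete for $\tau\le(1-\epsilon)\tau_c$. For $\tau\ge(1+3\epsilon)\tau_c$, it fails even for the most recent symbol.

# 3 Discussion

## 3.1 Forgetting in vector symbolic architectures

Frady et al. (2018) found that forgetting does not improve a reset memory under their readout. For the best efficient readout, the conclusion changes. In the example above, a network with forgetting yields $\log_2D$ bits per neuron without error. Under LWE, the same network with $\lambda=1$ yields almost no correct symbols.

The threshold has a geometric meaning. Each step adds $\ln D$ nats and contracts the logarithm of phase-space volume by $-\ln|\det\lambda\mathbf W|=N/\tau$. In the regimes of Theorems 2 and 3, reliable efficient recall of a long sequence requires the contraction to keep pace with the input.

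Earlier analyses of superposition concern particular readouts (Thomas et al., 2021; Clarkson et al., 2023), or all linear readouts on worst-case inputs (Garg et al., 2026). Our bounds also cover iterative algorithms and trained networks of polynomial size.

## 3.2 Relation to coding theory and cryptography

The algorithms in Theorems 2(a) and 3(a) adapt known ones. Exponential forgetting is the power allocation with which sparse superposition codes reach channel capacity (Joseph and Barron, 2014; Rush et al., 2017). Our contribution is the matching converses.

The proofs use several established ideas. Replacing a random matrix by an indistinguishable one that loses information is the lossy-mode technique (Peikert and Waters, 2008; Goldwasser et al., 2010). Gaussian distributions with hidden periodic structure come from continuous LWE (Bruna et al., 2021; Gupte et al., 2022). Vafa and Vaikuntanathan (2025) proved lattice hardness for finding binary vectors near the kernel of a Gaussian matrix, a problem with no stored message. The proof of Theorem 2(b) is a computational version of the area argument for iterative decoding (Méasson et al., 2008). Section 4.5.2 is a soft-covering argument (Wyner, 1975; Hayashi, 2006).

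We know of no earlier proof, from a worst-case assumption, that message passing has the best efficient accuracy in a Gaussian regression model where exhaustive search does strictly better.

## 3.3 Limits of the results

The recall curve for fixed $D$ is proved only for independent keys, and the result for recurrent keys needs large alphabets. The sharp results concern loads of at least order $\ln N$ bits per neuron. Without forgetting, Theorem 1 still allows about $\frac12\log_2M$ bits per neuron. We do not prove the conjectured constant limit in that case.

The codebook must be Gaussian, so bipolar and designed codebooks are not covered. Some noise is also necessary, because lattice reduction solves such regression problems at exponentially small noise (Zadik and Gamarnik, 2018).

# 4 Methods

## 4.1 Exhaustive search: proof of Proposition 1

Fix the stored sequence $a$ and another sequence $a'$. The difference of their noiseless states is a centered Gaussian vector. We claim that its covariance is at least $w^2\mathbf I$. This is immediate for independent keys.

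For recurrent keys, the symbols of $a$ are distinct with probability $1-o(1)$. If some $a_K$ is absent from $a'$, its code vector enters the difference through $\lambda^K\mathbf W^K$. Otherwise $a'$ is a permutation of $a$, and some code vector enters through $\lambda^K\mathbf W^K-\lambda^{K'}\mathbf W^{K'}$ with $K\ne K'$. In either case all singular values are at least $w$, which proves the claim.

With probability $1-o(1)$ we have $|\boldsymbol\xi|\le2\sqrt N$. An error then requires a difference of norm at most $4\sigma\sqrt N$. A ball of radius $R$ has volume at most $(2\pi eR^2/N)^{N/2}$, so each $a'$ has such a difference with probability at most $(7\sigma/w)^N$. The union bound gives $D^M(7\sigma/w)^N\le2^{-N}$. ∎

## 4.2 Replacing the keys by lattice vectors

### 4.2.1 Gaussians on a lattice

Let $\gamma_v$ be the density of $\mathcal N(0,v\mathbf I)$ on $\mathbb R^N$. Set $v_0=2\ln n$ and $\delta=n^{-12}$. For a lattice $\Lambda\supseteq\mathbb Z^N$, let $\mu_\Lambda$ be counting measure on $\Lambda$ divided by the index $[\Lambda:\mathbb Z^N]$. Then

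$$e^{-\delta}\le\int\gamma_v(\mathbf z-\mathbf u)\,d\mu_\Lambda(\mathbf z)\le e^{\delta}\qquad\text{for all }\mathbf u\text{ and all }v\ge v_0/3. \tag{7}$$

Indeed, for $\Lambda=\mathbb Z^N$, Poisson summation gives one factor $\sum_{j\in\mathbb Z}e^{-2\pi^2vj^2}\cos(2\pi ju_i)$ per coordinate. The logarithm of each factor is at most $3n^{-13}$ in absolute value. A general $\Lambda$ is a union of cosets of $\mathbb Z^N$.

Let $P_{\Lambda,v}$ be the probability measure proportional to $\gamma_v\,\mu_\Lambda$. By (7), its $\mu_\Lambda$-density is within a factor $e^{\pm\delta}$ of $\gamma_v$.

### 4.2.2 Two indistinguishable experiments

Consider independent keys on any set of $m\le M$ positions, with at most $D$ symbols per position. Suppose $\sigma$ is at least the smallest weight $\lambda^K$ divided by $\mathrm{poly}(n)$. Absorb the weights into the keys, and rescale so that the smallest key variance is $v_0$. Write $v_K$ for the resulting variances and $\tilde\sigma$ for the rescaled noise. Then $\tilde\sigma\ge n^{-c_0}$ for a constant $c_0\ge0$, and

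$$V:=\sum_Kv_K\le v_0Me^{2M/\tau},\qquad\text{so}\qquad \tfrac12\ln(2\pi V)\le B+1.3. \tag{8}$$

Each experiment below produces keys $\mathbf A$, a uniform sequence $a$, a state $\mathbf x=\mathbf y+\tilde\sigma\boldsymbol\xi$, and a control state $\mathbf x^\circ=\mathbf y^\circ+\tilde\sigma\boldsymbol\xi^\circ$.

- **Gaussian experiment.** Draw independent $\mathbf A_{K,d}\sim\mathcal N(0,v_K\mathbf I)$ and $\mathbf y^\circ\sim\mathcal N(0,V\mathbf I)$. Set $\mathbf y=\sum_K\mathbf A_{K,a_K}$.
- **Lattice experiment.** Let $\alpha=n^{-c_0-5}$, with $\ell$ and $q$ as in the assumption. Draw $\mathbf S$ uniformly from $\mathbb Z_q^{N\times\ell}$, and set $\Lambda=\mathbb Z^N+q^{-1}\mathbf S\mathbb Z^\ell$. Draw independent $\mathbf Z_{K,d}\sim P_{\Lambda,v_K}$ and $\mathbf y^\circ\sim P_{\Lambda,V}$. Set $\mathbf y=\sum_K\mathbf Z_{K,a_K}$ and $\mathbf A=\mathbf Z+\mathbf E$, where $\mathbf E$ has independent $\mathcal N(0,\alpha^2)$ entries.

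The index of this lattice satisfies

$$\ln[\Lambda:\mathbb Z^N]\le\ell\ln q=o(N). \tag{9}$$

**Lemma 1.** *Assume LWE. For every efficient $[0,1]$-valued function of $(\mathbf A,a,\mathbf x,\mathbf x^\circ)$, the expectations in the two experiments differ by $O(n^{-2})$.*

*Proof.* We need $L\le mD+1$ vectors, counting $\mathbf y^\circ$. Consider

$$\mathbf u_j=\mathbf S\mathbf c_j/q+\mathbf e_j \bmod\mathbb Z^N,\qquad j=1,\dots,L,$$

with uniform $\mathbf c_j$ and $\mathbf e_j\sim\mathcal N(0,\alpha^2\mathbf I)$. Each coordinate is an LWE instance with its own secret. Replace the $N$ coordinates by uniform ones, one at a time. At each step the other coordinates can be simulated from the $\mathbf c_j$. Hence the $\mathbf u_j$ are indistinguishable from independent uniform points of the torus.

Lift each $\mathbf u_j$ to a point of $\mathbf u_j+\mathbb Z^N$, chosen with probability proportional to $\gamma_v$, where $v$ is the variance required of vector $j$. This can be done efficiently, coordinate by coordinate (Gentry et al., 2008). Use the lifts as $\mathbf A$ and $\mathbf y^\circ$, and form $a,\mathbf x,\mathbf x^\circ$ as in the Gaussian experiment.

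If the $\mathbf u_j$ are uniform, (7) shows that each lift has density within $e^{\pm\delta}$ of $\gamma_v$. The output is then within total variation $O(L\delta)$ of the Gaussian experiment.

In the LWE case, condition on $\mathbf S$ and the errors. The point $\mathbf S\mathbf c_j/q$ is uniform on $\Lambda/\mathbb Z^N$. The lift is therefore $\mathbf z+\mathbf e_j$, where $\mathbf z$ has $\mu_\Lambda$-density within $e^{\pm\delta}$ of $\gamma_v(\mathbf z+\mathbf e_j)$. We have

$$\sqrt{\gamma_v(\mathbf z)\gamma_v(\mathbf z+\mathbf e)}=e^{-|\mathbf e|^2/8v}\,\gamma_v(\mathbf z+\mathbf e/2).$$

By (7), the Hellinger affinity between the law of $\mathbf z$ and $P_{\Lambda,v}$ is at least $\exp(-2\delta-|\mathbf e_j|^2/8)$. Affinities multiply, and the squared total variation is at most one minus the squared affinity. Replacing all these laws by $P_{\Lambda,v}$ thus costs at most $(4L\delta+NL\alpha^2/4)^{1/2}$ in expected total variation.

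The result differs from the lattice experiment only in that $\mathbf x$ and $\mathbf x^\circ$ still contain error vectors. Shifting the mean of $\mathcal N(0,\tilde\sigma^2\mathbf I)$ by $\mathbf b$ changes it by at most $|\mathbf b|/\tilde\sigma$ in total variation. Removing the errors from the two states therefore costs at most $\alpha\sqrt{N(m+1)}/\tilde\sigma$. All these costs are $O(n^{-2})$. ∎

## 4.3 The information bound

**Proof of Theorem 1.**
Replace $Q$ by $(Q+D^{-M})/2$. This loses at most $\ln2$ nats and confines the score $\ln(D^MQ(a))$ to $[-\ln2,\ n]$. By Lemma 1, passing to the lattice experiment changes its expectation by $o(1)$.

In that experiment, the input of the readout is a randomized function of $(\mathbf Z,\mathbf y)$. Two applications of Gibbs' inequality give

$$E\ln(D^MQ(a))\le M\ln D-H(a\mid\Lambda,\mathbf Z,\mathbf y)=H(\mathbf y\mid\Lambda,\mathbf Z)\le-E\ln P_{\Lambda,V}(\mathbf y).$$

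The last quantity is at most

$$\ell\ln q+\delta+\frac N2\ln(2\pi V)+\frac{E|\mathbf y|^2}{2V}.$$

For $\mathbf z\sim P_{\Lambda,v}$, (7) gives $Ee^{|\mathbf z|^2/4v}\le2^{N/2}e^{2\delta}$. Jensen's inequality then yields $E|\mathbf z|^2\le1.5Nv$. Given $\Lambda$, the terms of $\mathbf y$ are independent and centered, so $E|\mathbf y|^2\le1.5NV$. By (8) and (9), the total is at most $N(B+2.05+o(1))$. ∎

**Proof of Corollary 1.**
Randomly permuting the columns of (2), with $\lambda=1$, gives the regression model. Suppose $r_K$ output indices belong to position $K$. Let $Q_K$ be the equal mixture of the uniform distribution on those indices and the uniform distribution on all $D$ symbols. If $r_K=0$, let $Q_K$ be uniform.

The score at $K$ is always at least $-\ln2$. It is at least $\ln(D/r_K)-\ln2$ when $a_K$ is among the outputs. Since $\ln r_K\le r_K$ and $\sum_Kr_K=k$, the product readout retrieves at least $k((1-o(1))\ln D-2)$ nats. Now apply Theorem 1. ∎

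## 4.4 The recall curve: proof of Theorem 2

We show that message passing, used to predict the symbols one group after another, already exhausts the bound of Theorem 1. Any improvement on it would exceed that bound.

### 4.4.1 Message passing with some symbols known

Let $\mathrm{mmse}(u)\in(0,1]$ be the minimum mean squared error for $\mathbf e_a$ in (4). It is continuous and nonincreasing, and $I'=\mathrm{mmse}/2$ (Guo et al., 2005).

Put $Y=y_2$ and $J=\lceil Y\tau\rceil$. For $f\in[0,1]$ and $t<\ln D$, define $u_f$ by

$$(1-f)\,I(u_f)+f\,I(u_fe^{-2Y})=t. \tag{10}$$

For $t\ge\ln D$, put $u_f=\infty$. Split the positions $K<J$ into residue classes modulo a fixed integer $r$.

**Lemma 2.** *Suppose the symbols in $i<r$ classes are known, and let $f=i/r$. For every $\zeta>0$, an efficient algorithm produces positive probability vectors $\pi_K$ at the other positions $K<J$ with the following properties. For large $N$, on average over any unknown class, or over its part in the window of Theorem 2:*

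- *$E\ln(D\pi_K(a_K))\ge I(u_f\lambda^{2K})-\zeta$;*
- *both $E\max_d\pi_K(d)$ and the accuracy of $\arg\max_d\pi_K(d)$ are within $\zeta$ of $p_{corr}(\sqrt{u_f}\lambda^K)$.*

*Proof.* Fix $Y'>Y$ and subtract the known symbols. Keep the unknown positions $K<Y'\tau$, and treat older ones as noise. Dividing by $\sqrt N$ gives an observation $\mathbf X\boldsymbol\beta+\mathbf w$. Here $\mathbf X$ has independent $\mathcal N(0,1/N)$ entries and a convergent aspect ratio. The vector $\boldsymbol\beta$ has blocks $\lambda^K\mathbf e_{a_K}$. The noise $\mathbf w$ is independent, white and Gaussian, with limiting variance $\omega^2=e^{-2Y'}/(2t)$.

We use the state evolution theorem for this model (Bayati and Montanari, 2011; in the non-separable form of Berthier et al., 2020). Take uniformly Lipschitz denoisers $\eta_j$. Suppose that the expected normalized inner products among $\boldsymbol\beta$ and its denoised Gaussian perturbations have limits. After a fixed number $j$ of iterations, message passing produces a vector that behaves as $\boldsymbol\beta+\mathbf g/\sqrt{u^{(j)}}$: block averages of bounded Lipschitz functions converge in probability to the corresponding Gaussian expectations. The parameters obey

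$$\frac1{u^{(j+1)}}=\omega^2+\lim\frac1NE\Big|\eta_j\big(\boldsymbol\beta+\mathbf g/\sqrt{u^{(j)}}\big)-\boldsymbol\beta\Big|^2,\qquad \frac1{u^{(0)}}=\omega^2+\lim\frac{|\boldsymbol\beta|^2}N.$$

We take $\eta_j$ to be the blockwise posterior mean. It is a scaled softmax and is uniformly Lipschitz. The required limits are Riemann integrals. Position $K$ contributes the squared error $\lambda^{2K}\mathrm{mmse}(u^{(j)}\lambda^{2K})$, and

$$ue^{-2y}\,\mathrm{mmse}(ue^{-2y})=-\frac d{dy}I(ue^{-2y}).$$

The recursion therefore becomes $u^{(j+1)}=tu^{(j)}/H(u^{(j)})$, where

$$H(u)=(1-f)I(u)+fI(ue^{-2Y})+\Big[\tfrac12ue^{-2Y'}-I(ue^{-2Y'})\Big].$$

The function $H$ increases strictly from $0$ to $\infty$. The update map is nondecreasing because $\mathrm{mmse}$ is nonincreasing, and it raises $u$ exactly when $H(u)<t$. Its iterates thus converge to the solution of $H(u)=t$. This solution tends to $u_f$ as $Y'\to\infty$.

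Choose $Y'$ and then $j$ large. Let $\pi_K$ be the posterior for channel (4) at $u=u^{(j)}\lambda^{2K}$, mixed with a small fixed amount of the uniform distribution. Its logarithm and its maximum are bounded Lipschitz functions of the block, so state evolution applies to them. The indicator of a correct guess is handled by Lipschitz approximation, since ties have Gaussian probability zero. In channel (4), the expected log score is $I(u)$ and the expected largest posterior probability is $p_{corr}(\sqrt u)$. ∎

The case $r=1$, $f=0$ proves Theorem 2(a). Part (b) is trivial for $t\ge\ln D$, so assume $t<\ln D$ from now on.

### 4.4.2 An area identity

The information per predicted symbol, with a fraction $f$ of the block known, is

$$F(f):=\frac1Y\int_0^YI(u_fe^{-2y})\,dy.$$

By (10), $u_f$ is increasing and continuously differentiable, with $u_0=u^*$ and $u_1=u^*e^{2Y}$. Thus $F$ is continuous and increasing, with values in $[0,\ln D]$. We claim that

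$$\int_0^1F(f)\,df=t. \tag{11}$$

Let $G(u)=\int_0^uI(w)\,dw/(2w)$, and define

$$\Psi(f)=(1-f)G(u_f)+fG(u_fe^{-2Y})-\tfrac t2\ln u_f.$$

In $\Psi'$, the terms containing $du_f/df$ cancel by (10). This leaves

$$\Psi'(f)=G(u_fe^{-2Y})-G(u_f)=-YF(f).$$

The endpoint values give $\Psi(0)-\Psi(1)=tY$, which proves (11).

### 4.4.3 No efficient readout does better

Suppose an efficient readout $\hat a$ has accuracy above $\bar p+\epsilon$ for infinitely many $N$. We work along those $N$. Set

$$g=\frac{\epsilon^2(y_2-y_1)}{20y_2}.$$

Choose a rational $\kappa\in(0,1)$ with $F(\kappa)-F(0)\le g/2$. Then choose $r$ such that $\kappa r$ is an integer and $(\ln D)/r\le\kappa g/8$. Let $\zeta=\kappa g/8$.

**From accuracy to information.**
Let $\pi_K$ come from Lemma 2 with $f=0$. Inside the window, define

$$\pi'_K(d)\propto\pi_K(d)\,e^{\nu\mathbf 1[d=\hat a_K]},\qquad\nu=\epsilon/4.$$

Outside it, set $\pi'_K=\pi_K$. Since $e^\nu-1\le\nu+\nu^2$, inside the window we have

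$$\ln\pi'_K(a_K)-\ln\pi_K(a_K)\ge\nu\Big(\mathbf 1[\hat a_K=a_K]-\max_d\pi_K(d)\Big)-\nu^2.$$

The window average of the expected gain is at least $\nu\epsilon/2-\nu^2=\epsilon^2/16$. Consequently, for large $N$, some $\kappa r$ of the classes have average gain at least $g$.

**Predicting one block.**
Predict those classes first, using $\pi'$. Then predict the remaining classes one at a time, using Lemma 2 with all previous classes known. Up to $o(1)$, the expected score per symbol is at least

$$\kappa\big(F(0)+g\big)+\frac1r\sum_{i=\kappa r}^{r-1}F(i/r)-\zeta\ \ge\ \int_0^1F+\frac{\kappa g}2-\frac{\ln D}r-\zeta\ \ge\ t+\frac{\kappa g}4. \tag{12}$$

**Predicting many blocks.**
Set $C=5/(\kappa g)$. Let $M'$ be the least multiple of $J$ exceeding $4N\ln N/(\kappa g)$, so that $M'\le M$. Take an instance of (2) with length $M'$ and noise $\sigma\lambda^{M'}$, and divide it into blocks of length $J$.

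To predict block $b=0,1,\dots$, subtract the more recent blocks and multiply the state by $\lambda^{-bJ}$. Append fresh keys and symbols at the old end to restore the length $M$, and add noise to restore the level $\sigma$. If the subtracted symbols are correct, the result is an exact sample of the original model, with block $b$ as its most recent block. Apply the one-block procedure to it.

For any candidate sequence, run this procedure with the candidate's own symbols as the known ones, and multiply the predicted probabilities. Each prediction uses only symbols that come earlier in the prediction order. The product is therefore a probability distribution $Q$, and it can be evaluated efficiently.

By (12), $Q$ retrieves at least $M'(t+\kappa g/4-o(1))$ nats. Theorem 1 allows at most

$$M'(t+o(1))+\big(\tfrac12+o(1)\big)N\ln N.$$

Since $M'\kappa g/4\ge N\ln N$, this is a contradiction. ∎

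## 4.5 The recurrent network: proof of Theorem 3

### 4.5.1 Recall below the threshold

For $K=0,1,\dots,M-1$, form

$$\mathbf r=(\lambda\mathbf W)^{-K}\Big(\mathbf x-\sum_{j<K}(\lambda\mathbf W)^j\mathbf\Phi_{\hat a_j}\Big),$$

and set $\hat a_K=\arg\max_d\mathbf\Phi_d^\top\mathbf r$. It suffices to bound the sum of the error probabilities when the true symbols are subtracted. We may assume that the stored symbols are distinct.

For each $d$, write

$$\mathbf\Phi_d^\top\mathbf r=\mathbf\Phi_d^\top\mathbf T_d\mathbf\Phi_d+\mathbf\Phi_d^\top\mathbf r_d.$$

Here $\mathbf T_d=(\lambda\mathbf W)^h$ if $d=a_{K+h}$ for some $h\ge0$, and $\mathbf T_d=0$ otherwise. The vector $\mathbf r_d$ is independent of $\mathbf\Phi_d$. It is white and Gaussian, with variance at most

$$\tau/2+2\le(1-\epsilon+o(1))\,\frac N{2\ln D}.$$

Gaussian quadratic forms concentrate exponentially, and $\ln n=o(N)$. So with probability $1-o(1)$, all the quadratic forms above are within $o(N)$ of their traces, and all $|\mathbf\Phi_d|^2=(1+o(1))N$. The trace is $N$ for $h=0$. It is at most $N/2$ for $h\ge1$, by the hypothesis when $h\le\tau$ and because $\lambda^h<1/2$ when $h>\tau$.

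Given such a $\mathbf\Phi_d$, and for either sign,

$$\Pr\big(\pm\mathbf\Phi_d^\top\mathbf r_d>bN\big)\le D^{-b^2/(1-\epsilon+o(1))}.$$

Compare all scores with $(1-\epsilon/4)N$. The correct symbol, or any one older stored symbol, falls on the wrong side with probability at most $D^{-\epsilon^2/25}$. Any other symbol does so with probability at most $D^{-1-\epsilon/3}$. The total over all steps is at most $M^2D^{-\epsilon^2/25}+MD^{-\epsilon/3}=o(1)$. This proves part (a). ∎

### 4.5.2 The state is indistinguishable from noise

We first use independent keys with $D'=\lfloor D/M\rfloor$ symbols per position. We allow one position to be omitted, so that $m\in\{M-1,M\}$.

Work in the lattice experiment and fix $\Lambda$. For a set $S$ of positions, let $V_S=\sum_{K\in S}v_K$ and $\mathbf y_S=\sum_{K\in S}\mathbf Z_{K,a_K}$. Let $P_S$ be the law of $\mathbf y_S$, and let $P$ be the law of $\mathbf y$. For nonempty $S$, the $\mu_\Lambda$-density of $P_S$ is within $e^{\pm2m\delta}$ of $\gamma_{V_S}$. This follows by completing the square in each convolution and applying (7), because the variance that appears is at least $v_0/2$.

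**A bound on the dependence.**
Given $\mathbf Z$, the probability of $\mathbf y$ is the fraction of sequences whose keys sum to $\mathbf y$. Condition on $a$ and on the selected keys. At most $D'^{\,m-|S|}$ sequences agree with $a$ exactly on $S$. Each of them sums to $\mathbf y$ with probability $P_{S^c}(\mathbf y-\mathbf y_S)$.

Put $R_S=P_{S^c}(\mathbf y-\mathbf y_S)/P(\mathbf y)$ and $\theta=\epsilon/4$. Jensen's inequality over the unselected keys bounds the mutual information:

$$I(\mathbf Z;\mathbf y)\le E\ln\Big(1+\sum_{S\ne\emptyset}D'^{-|S|}R_S\Big)\le\frac1\theta\sum_{S\ne\emptyset}D'^{-\theta|S|}\,ER_S^\theta. \tag{13}$$

**Proper subsets.**
Let $S$ be nonempty and proper, and put $\rho=V_S/V$. Up to a factor $e^{O(m\delta)}$, the moment $ER_S^\theta$ equals

$$\iint\gamma_{V_S}(\mathbf z)\,\gamma_{V_{S^c}}(\mathbf y-\mathbf z)^{1+\theta}\,\gamma_V(\mathbf y)^{-\theta}\,d\mu_\Lambda(\mathbf z)\,d\mu_\Lambda(\mathbf y).$$

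The inner integrand is Gaussian in $\mathbf z$, with variance at least $v_0/3$. After integrating it, the integrand is Gaussian in $\mathbf y$, with variance $V(1+\theta\rho)/(1-\theta^2\rho)\ge V$. By (7), both sums may be replaced by Lebesgue integrals, which gives

$$ER_S^\theta\le2(1-\rho)^{-\theta N/2}(1-\theta^2\rho)^{-N/2}\le2\Big(\frac V{V_{S^c}}\Big)^{\theta(1+\theta)N/2}. \tag{14}$$

The last step uses $(1-\rho)^{\theta^2}\le1-\theta^2\rho$.

Order the variances as $v_{(1)}\ge\dots\ge v_{(m)}$, and let $T_i=\sum_{j\ge i}v_{(j)}$. At most one position is omitted, so $v_{(i+h)}\ge\lambda^{2h+2}v_{(i)}$. For $i<m$,

$$\ln\frac{T_i}{T_{i+1}}\le\frac{v_{(i)}}{T_{i+1}}\le\frac{\lambda^{-4}}{\sum_{h=0}^{m-i-1}\lambda^{2h}}\le\lambda^{-4}\Big(\frac2\tau+\frac1{m-i}\Big).$$

Condition (6) gives $1/\tau\le(\ln D)/N$, so $\lambda\to1$. The terms $1/(m-i)$ increase with $i$, so the average of any initial segment is at most $(1+\ln m)/(m-1)$. Since $V_{S^c}\ge T_{|S|+1}$,

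$$\frac N2\ln\frac V{V_{S^c}}\le(1+o(1))\,|S|\,\frac{NB}M. \tag{15}$$

**The full set.**
If $S$ contains all $m$ positions, then $R_S=1/P(\mathbf y)$. By (7)–(9),

$$ER_S^\theta\le2q^{\theta\ell}(2\pi V)^{\theta N/2}(1-\theta)^{-N/2}\le e^{\theta N(B+3)}.$$

Since $B\to\infty$, here too $N(B+3)=(1+o(1))|S|NB/M$.

**Summing the terms.**
We have $(1+\theta)/(1+\epsilon)\le1-3\epsilon/8$ and $\ln D'\ge(1-\epsilon/16)\ln D$. Together with (6), the bounds above give, for every nonempty $S$,

$$D'^{-\theta|S|}ER_S^\theta\le2D^{-\epsilon^2|S|/16}. \tag{16}$$

Hence (13) is at most $(2/\theta)\big[(1+D^{-\epsilon^2/16})^M-1\big]=o(1)$, uniformly in $\Lambda$.

Also $P$ is within $o(1)$ of $P_{\Lambda,V}$ in total variation. By Pinsker's inequality, $(\mathbf A,\mathbf x)$ and $(\mathbf A,\mathbf x^\circ)$ are therefore within $o(1)$ in the lattice experiment. Lemma 1 shows that efficient algorithms have advantage $o(1)$ in the Gaussian experiment.

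### 4.5.3 Individual symbols cannot be recalled

Fix $K$, and apply Section 4.5.2 with position $K$ omitted. An efficient test can generate position $K$ itself, add it to the state, and check the answer of a readout. So replacing all the crosstalk by independent Gaussian noise changes the accuracy at $K$ by $o(1)$. Removing the additional neuronal noise can only help an optimal readout.

In the resulting Gaussian channel, let $R$ be the likelihood ratio of the state given the correct key to its marginal law. A state drawn independently from that marginal gives accuracy $1/D'$. By a change of measure, the actual accuracy is at most $\Pr(R>b)+b/D'$ for every $b>0$.

The Gaussian integral in (14), with $S=\{K\}$, is exactly $ER^\theta$, so (16) applies to it. Taking $b=D'D^{-\epsilon/8}$ and using Markov's inequality bounds the accuracy by

$$2D^{-\epsilon^2/32}+D^{-\epsilon/8}=o(1).$$

### 4.5.4 From independent keys to recurrent keys

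Take an instance with independent keys and $D'$ symbols per position. Choose a uniformly random injection $\iota$ from the pairs $(K,d)$ into the alphabet of size $D$. Define

$$\mathbf\Phi_{\iota(K,d)}=\mathbf W^{-K}\mathbf\Phi^{(K)}_d,$$

and fill the unused columns with fresh Gaussian vectors.

By rotation invariance, $\mathbf\Phi$ is a standard Gaussian matrix, independent of $\iota$ and $a$. The given state is exactly the state of network (1) for the sequence $(\iota(K,a_K))_K$. That sequence is uniform among sequences of distinct symbols, so its law is within $M^2/(2D)=o(1)$ of the uniform law. An independent Gaussian state remains independent under this construction.

A distinguisher or a symbol readout for the recurrent network would thus give one for independent keys, with only $o(1)$ loss. Sections 4.5.2 and 4.5.3 exclude both, which proves part (b). ∎
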